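# An exponential cost of norm-based stability conditions for Minimal Gated Unit networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Carli, Previtali, Mazzoleni and Previdi gave an inequality in four weight norms that guarantees incremental input-to-state stability (δISS) of Minimal Gated Unit (MGU) networks, a model class chosen for its small parameter count. We show that imposing this inequality can increase the number of parameters exponentially. For every large $m$, we construct a single-input, single-output δISS MGU layer with $12m+2$ units, weights at most $2^{20m}$ and memory $2^{O(m)}$. On a suitable distribution of multilevel inputs, every network that satisfies the inequality and has at most $B=2^{m/16}$ parameters, each of modulus at most $2^B$, predicts this layer asymptotically no better than the zero model. Networks start from the zero state, and their depth and stability margin are unrestricted. Conversely, $2^{O(m)}$ parameters suffice. The lower bound extends to every layer-wise δISS test that uses only the same four norms and is valid for all widths and input dimensions, provided that the test is passed with slack $2^{-\kappa m}$, where $\kappa>0$ is an absolute constant.

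## 1 Introduction

A recurrent model used in an observer or a predictive controller is often required to be *incrementally input-to-state stable* (δISS). Sufficient conditions in terms of weight norms are available for Long Short-Term Memory networks [3] and Gated Recurrent Unit (GRU) networks [2]. De Carli et al. [1] derived one for the *Minimal Gated Unit* (MGU) of [4]. Their motivation is *parameter efficiency*: an MGU layer has two thirds of the parameters of a GRU layer of equal width.

Such conditions can be conservative [2], and matrix inequalities improve on them for some other architectures [5]. Conservativeness need not matter in identification, however, since a rejected network might be reproduced by a slightly larger accepted one. We ask how much larger the accepted network must be. We are not aware of a published lower bound for this question.

The closest lower bounds concern layers that are *affine in their state*. Zubić et al. [6] summarize such a layer on a block of time by one affine map, and obtain lower bounds at finite precision from pointer chasing [8, 9]. Merrill et al. [7] compare linear and nonlinear recurrent networks through complexity classes. We use the communication model and the block summaries of [6]. Two further difficulties arise here: the accepted layers are nonlinear in their state, and the hard system must itself be a stable MGU layer.

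Nonlinear recurrences can be solved by iterating affine ones, using Newton-type methods [10, 11] or waveform relaxation [13]. Gonzalez et al. [12] relate the speed of Newton's method to stability, but their guarantees deteriorate as the contraction rate approaches one. We need guarantees that do not depend on this rate.

### 1.1 Contributions

1. We construct a δISS MGU layer with $O(m^2)$ parameters that follows pointers through tables of size $2^m$ (Propositions 1 and 2).
2. We prove that every layer satisfying the condition of [1] is computed to accuracy $2^{-b}$ by $O(b)$ affine recurrences. The constant is independent of the width, the weights, the horizon and the margin (Theorem 1).
3. We prove a similar statement for *any* valid test on the same four norms that is passed with slack $\gamma$, with constants polynomial in $1/\gamma$ (Theorem 2). We do not need to know the best such test. If the iteration converged slowly, we could build an unstable layer that the test accepts. This follows the idea behind necessity proofs for small-gain conditions [14].
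4. We deduce that an accepted network with weights at most $2^{2^{m/16}}$ needs more than $2^{m/16}$ parameters to predict the layer in item 1, and that $2^{O(m)}$ parameters are enough (Theorems 3 and 4).

### 1.2 Paper organization

Section 2 fixes the notation and the problem, and Section 3 defines the networks and the tests. Section 4 constructs the hard system. Section 5 treats accepted layers and then accepted networks. Section 6 concludes, and Appendix A contains the proofs.

## 2 Preliminaries and problem statement

### 2.1 Notation and preliminaries

We write $\|\cdot\|$ for the infinity norm and its induced matrix norm, and $\circ$ for the entrywise product. The functions $\sigma(t)=1/(1+e^{-t})$ and $\phi=\tanh$ act entrywise. *The cube* is $[-1,1]^n$ in the appropriate dimension, and $t_+=\max(t,0)$. Constants in $O(\cdot)$ are absolute.

**Definition 1 (δISS).** A system with state $h$ and input $v$, both in the cube, is δISS if there are $\psi\in\mathcal{KL}$ and $\psi_v\in\mathcal K_\infty$ such that any two trajectories satisfy
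$$\|h_k^{\rm a}-h_k^{\rm b}\|\le\psi(\|h_0^{\rm a}-h_0^{\rm b}\|,k)+\psi_v\Big(\max_{j<k}\|v_j^{\rm a}-v_j^{\rm b}\|\Big).$$

In particular, every trajectory of a δISS system is Lyapunov stable.

### 2.2 Problem statement

A stable system maps a random input $u_0,\dots,u_{T-1}\in[-1,1]$ to a scalar output $y_k$. A model with output $\hat y_k$ is scored by
$$\mathrm{MSE}=\frac1T\sum_{k<T}\mathbb E\,(y_k-\hat y_k)^2 .$$
Both the system and the model start from the zero state. We seek the least number of parameters of an accurate model whose layers pass a norm test for δISS.

## 3 Minimal gated unit networks

An MGU layer with input $v_k$ and state $h_k$ is given by
$$
\begin{aligned}
\xi_k&=W_fv_k+R_fh_k+b_f,& f_k&=\sigma(\xi_k),\qquad g_k=f_k\circ h_k,\\
\zeta_k&=W_{\tilde h}v_k+R_{\tilde h}g_k+b_{\tilde h},& \tilde h_k&=\phi(\zeta_k),\\
h_{k+1}&=F(h_k,v_k):=(1-f_k)\circ h_k+f_k\circ\tilde h_k .
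\end{aligned}\tag{1}
$$
We call $f_k$ the *gate*, $\tilde h_k$ the *candidate*, and $\xi_k,\zeta_k$ the *pre-activations*. The cube is forward invariant. In a network, the first layer receives $u_k$, and layer $l$ receives $h^{(l-1)}_{k+1}$. The output is $W_yh^{(L)}_{k+1}+b_y$.

Denoting first-order perturbations by dots, each unit satisfies
$$
\begin{aligned}
\dot h_{k+1}&=(1-f_k)\dot h_k+f_k(1-f_k)(\tilde h_k-h_k)\dot\xi_k+f_k(1-\tilde h_k^2)\dot\zeta_k,\\
\dot g_k&=f_k\dot h_k+f_k(1-f_k)h_k\dot\xi_k .
\end{aligned}\tag{2}
$$

The *signature* of a layer is $(a,p,c,r)$, where
$$a=\|[W_f\ R_f\ b_f]\|,\quad p=\|R_f\|,\quad c=\|[W_{\tilde h}\ R_{\tilde h}\ b_{\tilde h}]\|,\quad r=\|R_{\tilde h}\|.$$
With $s=\sigma(a)$, the δISS condition of [1] is
$$s+s^2r+\tfrac p4\big(sr+\phi(c)+1\big)<1.\tag{3}$$
A network is δISS if all its layers satisfy (3) [1].

**Definition 2 (Certifiable layers).** A quadruple is *sound* if every layer whose signature is componentwise at most that quadruple is δISS, whatever its width and input dimension. For $\gamma\in(0,1]$, a layer is *$\gamma$-certifiable* if $(a+\gamma,p+\gamma,c+\gamma,r+\gamma)$ is sound.

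**Remark 1.** A δISS test that sees only the signature, and is valid in all dimensions, accepts only sound signatures. Indeed, a layer with a smaller signature can be placed alongside an accepted layer without changing the accepted signature. Definition 2 therefore covers every such test, when it is passed with slack $\gamma$.

**Remark 2.** Slack does not limit memory. By (2), the absolute row sums of $\partial F/\partial h$ are at most $1-f_i+f_i\big(2p+r(1+p/4)\big)$. Thus every quadruple with $2p+r(1+p/4)<1$ is sound, however large $a$ and $c$ are. Condition (3) rejects many of these quadruples.

## 4 A small stable layer that follows pointers

Consider $2m+1$ real *registers* $P_1,\dots,P_m,Q_1,\dots,Q_m,Z$, collected in a vector $x$. We use the following $E=6m+1$ *instructions*, where $1\le i\le m$:
$$
\begin{gathered}
Z\leftarrow\max(Z,1),\qquad Z\leftarrow\min(Z,\pm P_i),\qquad Q_i\leftarrow\max(Q_i,Z),\\
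Q_i\leftarrow\min(Q_i,-1),\qquad P_i\leftarrow\max(P_i,Q_i),\qquad P_i\leftarrow\min(P_i,Q_i).
\end{gathered}
$$
Number them $e=1,\dots,E$. Instruction $e$ writes to register $i_e$ and has an operand $o_e(x)$, which is $\pm1$ or plus or minus another register. Put $\varepsilon_e=1$ for a maximum and $\varepsilon_e=-1$ for a minimum. Set
$$\Lambda=2^{6m},\qquad\eta=2^{-10m},\qquad\omega=1/(2\Lambda E).$$

The layer $\Sigma_m$ has two units $h_e^+,h_e^-$ for each instruction. All gates equal $\eta$, with $W_f=0$ and $R_f=0$. The registers and the candidates are
$$x_i=\frac\omega\eta\sum_{e:\,i_e=i}(h_e^+-h_e^-),$$
$$\tilde h_e^+=\phi\big(\Lambda(o_e(x)-x_{i_e})+8\Lambda(Eu-e)\big),\qquad\tilde h_e^-=\phi\big(8\Lambda(Eu-e-\varepsilon_e/2)\big).$$
Since $g=\eta h$, this is of the form (1). The output $y_k$ is the register $P_1$ at time $k+1$. The registers obey the closed equation
$$x_{i,k+1}=G_i(x_k,u_k):=(1-\eta)x_{i,k}+\omega\sum_{e:\,i_e=i}(\tilde h^+_{e,k}-\tilde h^-_{e,k}).\tag{4}$$
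From now on, $m$ is sufficiently large.

**Proposition 1 (δISS of $\Sigma_m$).** *The layer $\Sigma_m$ has $12m+2$ units, and its parameters have modulus at most $2^{20m}$. The map $G(\cdot,u)$ is a contraction in the infinity norm with factor $1-\eta$. Moreover,*
$$\|h_k^{\rm a}-h_k^{\rm b}\|\le2^{O(m)}\Big((1-\eta/2)^k\|h_0^{\rm a}-h_0^{\rm b}\|+\max_{j<k}|u_j^{\rm a}-u_j^{\rm b}|\Big).$$

We now define the input distribution. *Issuing* instruction $e$ means holding $u=e/E$ for $4\Lambda E$ steps. *Idling* means holding $u=0$ for the same time.

Let $N=2^m$ and $K=\lceil2^{m/4}\rceil$. Let $\pi_1,\dots,\pi_K$ be independent uniformly random maps from $\{\pm1\}^m$ to itself. The input consists of $K$ blocks, and block $j$ has three stages.

1. For each $i$, issue $Q_i\leftarrow\min(Q_i,-1)$.
2. For each $w\in\{\pm1\}^m$, in a fixed order:
   - issue $Z\leftarrow\max(Z,1)$;
   - for each $i$, issue $Z\leftarrow\min(Z,w_iP_i)$;
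   - for each $i$, issue $Q_i\leftarrow\max(Q_i,Z)$ if $\pi_j(w)_i=1$, and idle otherwise.
3. For each $i$, issue $P_i\leftarrow\max(P_i,Q_i)$ and then $P_i\leftarrow\min(P_i,Q_i)$.

Block 1 begins with one extra execution of stages 1 and 3. The input has at most $2^{2m}$ instruction slots and length $T\le2^{9m}$. Define the pointers $w^0=(-1,\dots,-1)$ and $w^j=\pi_j(w^{j-1})$.

**Proposition 2 (Output of $\Sigma_m$).** *On these inputs, $|y_k|\le1+3\cdot2^{-m}$ at all times. For $j\ge1$, throughout stages 1 and 2 of block $j+1$, we have $|y_k-w^j_1|\le3\cdot2^{-m}$.*

Both propositions are proved in Appendix A.

## 5 Limits of certified MGU networks

### 5.1 Limits of certified layers

Fix a layer and an input sequence $v$ in the cube. Let $h$ be the trajectory from $h_0=0$.

**Theorem 1 (Layers satisfying (3)).** *There is an absolute constant $\vartheta<1$ with the following property. Suppose that the layer satisfies (3), and that $\hat h$ is a sequence in the cube with $\sup_k\|\hat h_k-h_k\|\le\delta$. Then there are matrices $A_k$ with $\|A_k\|\le1$, determined by the layer and $(\hat h_k,v_k,\delta)$, such that the solution of*
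$$z_{k+1}=F(\hat h_k,v_k)+A_k(z_k-\hat h_k),\qquad z_0=0,\tag{5}$$
*satisfies $\sup_k\|z_k-h_k\|\le\vartheta\delta$.*

*Furthermore, changing the input by at most $\epsilon$ changes $h_k$ by at most $k(\|W_f\|+\|W_{\tilde h}\|)\epsilon$.*

For general tests we use waveform relaxation. A *sweep* maps a pair of sequences $(\bar h,\bar g)$ in the cube to the pair produced by (1), from the zero state, with the pre-activations replaced by
$$\xi_k=W_fv_k+R_f\bar h_k+b_f,\qquad\zeta_k=W_{\tilde h}v_k+R_{\tilde h}\bar g_k+b_{\tilde h}.$$
A sweep is an affine recurrence with matrices $\operatorname{diag}(1-f_k)$. The true pair $(h,g)$ is a fixed point.

**Theorem 2 (Certifiable layers).** *For each $\gamma\in(0,1]$ there is $C\le(2/\gamma)^{O(1)}$ such that every $\gamma$-certifiable layer has the following properties, in the supremum norm over time.*

1. *A sweep is $C$-Lipschitz.*
2. *After $J$ sweeps from the zero pair, the error in $h$ is at most $C(1-1/C)^J$.*
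3. *The map $v\mapsto h$ is Lipschitz with constant $C(\|W_f\|+\|W_{\tilde h}\|)$.*

Both theorems are proved in Appendix A.

### 5.2 Limits of certified networks

**Theorem 3 (Lower bound).** *There is an absolute constant $\kappa>0$ such that the following holds for all large $m$, with $B=2^{m/16}$. Consider an MGU network of any depth, started from zero, with at most $B$ parameters, each of modulus at most $2^B$. Suppose that each layer either satisfies (3) or is $2^{-\kappa m}$-certifiable. As a model of $\Sigma_m$ on the inputs of Section 4, the network has*
$$\mathrm{MSE}\ge1-O(2^{-m/32}).$$

By Proposition 2, the zero model has $\mathrm{MSE}\le1+O(2^{-m})$. The δISS network $\Sigma_m$ has zero error with $O(m^2)$ parameters.

**Theorem 4 (Upper bound).** *There is an MGU network with $2^{O(m)}$ parameters, each of modulus $2^{O(m)}$, whose layers all satisfy (3) and whose output is within $2^{-m}$ of that of $\Sigma_m$. This holds from the zero state, for all inputs in $[-1,1]$ and at all times.*

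The proofs are in Appendix A. Together, the two theorems determine the size of the smallest accurate certified model, under the stated weight bound, up to the constant in the exponent.

## 6 Conclusion

The δISS condition of [1] can force an exponential increase in the number of parameters. A sharper inequality in the same four norms, passed with the slack in Theorem 3, cannot prevent this. Other tests can: the stability of $\Sigma_m$ follows from a diagonal dominance calculation for (4), which uses the signs of the weights.

The result is asymptotic and uses a purpose-built system and input distribution, so it makes no prediction about the benchmarks in [1]. We have not optimized the exponent. We leave open whether the weight bound can be removed, and whether the slack can be removed for general tests.

## Appendix A. Proofs

### Proof of Proposition 1

The largest parameters are the entries of $R_{\tilde h}$, which have modulus at most $\Lambda\omega/\eta^2\le2^{20m}$.

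Let $D_i$ be the sum of $\omega\Lambda\big(1-(\tilde h_e^+)^2\big)$ over all $e$ with $i_e=i$. Then $0\le D_i\le1/2$. Row $i$ of $\partial G/\partial x$ has diagonal entry $1-\eta-D_i\ge0$, and its other entries have absolute sum at most $D_i$. Hence $\|\partial G/\partial x\|\le1-\eta$ everywhere. Also, $\|\partial G/\partial u\|\le8E$.

Write $\Delta$ for the difference between two trajectories. Then
$$
\begin{aligned}
\|\Delta x_{k+1}\|&\le(1-\eta)\|\Delta x_k\|+8E|\Delta u_k|,\\
\|\Delta h_{k+1}\|&\le(1-\eta)\|\Delta h_k\|+\eta\Lambda\big(2\|\Delta x_k\|+8E|\Delta u_k|\big),
\end{aligned}
$$
and $\|\Delta x_0\|\le\|\Delta h_0\|/(\Lambda\eta)$. Iterating gives
$$\|\Delta h_k\|\le\big((1-\eta)^k+2k(1-\eta)^{k-1}\big)\|\Delta h_0\|+(16\Lambda E/\eta+8\Lambda E)\max_{j<k}|\Delta u_j|.$$
Finally, $k(1-\eta)^{k-1}=O(1/\eta)\,(1-\eta/2)^k$. ∎

### Proof of Proposition 2

Suppose first that the instructions are executed exactly. The extra stages set $P=w^0$. In stage 2 of block $j$, the comparisons for $w$ leave $Z=1$ if $P=w$, and $Z=-1$ otherwise. So stage 2 ends with $Q=\pi_j(P)$, and stage 3 copies $Q$ into $P$. It remains to bound the execution errors.

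Let $u=e/E$ and $\|x\|\le2$. For $e'\ne e$, the two pre-activations belonging to $e'$ have the same sign and modulus at least $4\Lambda$. Their candidates therefore differ by at most $2e^{-8\Lambda}$. Also, $|\tilde h_e^-+\varepsilon_e|\le2e^{-8\Lambda}$.

Thus $G(x,u)$ is within $3\eta$ of the map $G^e(x)$ that changes only register $i_e$, by the increment
$$\omega\big(\varepsilon_e+\phi(\Lambda(o_e(x)-x_{i_e}))\big).$$
For idling, take $G^0$ to be the identity. All these maps are nonexpansive, by the row calculation in the preceding proof.

Iterate $G^e$ for $4\Lambda E=2/\omega$ steps from a point of the cube. By symmetry, assume that $\varepsilon_e=1$. The operand is constant, and the register increases by at most $2\omega$ per step. There are two regimes of interest:

- While the register is below the operand, it increases by at least $\omega$ per step. It therefore reaches the operand within the slot.
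- Once it exceeds the operand by $\Lambda^{-1/2}$, it increases by at most $2\omega e^{-2\sqrt\Lambda}$ per step.

So the final value differs from the exact maximum by at most
$$\Lambda^{-1/2}+2\omega+4e^{-2\sqrt\Lambda}\le2\Lambda^{-1/2}.$$

By nonexpansiveness, each slot adds at most $2\Lambda^{-1/2}+12\eta\Lambda E\le3\cdot2^{-3m}$ to the error. The total is at most $3\cdot2^{-m}$. The same estimates hold inside each slot, and justify $\|x\|\le2$ by induction. ∎

### Proof of Theorem 1

**Step 1: slack in the gate terms.** Put
$$\varrho=sr,\qquad\chi=\sup_{|\xi|\le a,\ \xi'\ne\xi}\frac{|\sigma(\xi)-\sigma(\xi')|}{\sigma(\xi)\,|\xi-\xi'|},\qquad\nu=p\Big(\frac r4+(1+\phi(c))\chi\Big).$$
We claim that $\varrho<1$ and that $\nu\le\vartheta(1-\varrho)$ for an absolute $\vartheta<1$.

Let $q=p(1+\phi(c))/(4(1-s))$. Dividing (3) by $1-s$ and rearranging gives $e^a(\varrho+pr/4)+q<1$. Since $e^a\ge1+p$,
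$$1-\varrho>p\varrho+pr/4+q.\tag{6}$$
We also have $\varrho\ge r/2$ and $\chi\le1/(4(1-s))$. In particular, $\nu\le pr/4+q$.

Suppose that $a\le1/4$. Then $1-s>3/7$ and $p\le1/4$, so $\nu\le p/2+7p/6=5p/3$.

- If $\varrho\le1/2$, then $\nu\le5/12\le\frac56(1-\varrho)$.
- If $\varrho>1/2$, then (6) gives $1-\varrho>\nu+p/2\ge\frac54\nu$.

Suppose that $a>1/4$. We show that $\chi\le\vartheta_0/(4(1-s))$ for an absolute $\vartheta_0<1$.

- If $\xi\ge-1/8$, the difference quotient of $\sigma$ is at most $1/4$, and $(1-s)/\sigma(\xi)\le\sigma(-1/4)/\sigma(-1/8)<1$.
- If $\xi<-1/8$, at least a third of the interval between $\xi$ and $\xi'$ lies outside $(-1/16,1/16)$. The difference quotient is then at most $\frac16+\frac13\sigma'(1/16)<\frac14$, while $\sigma(\xi)\ge1-s$.

Thus $\nu\le pr/4+\vartheta_0q$, whereas (6) gives $1-\varrho>3pr/4+q$. This proves the claim. We may assume that $\vartheta\ge143/144$.

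**Step 2: a scalar inequality.** For $|d|\le\ell$ and $\lambda=\phi^2(|\zeta|+\ell)$, we claim that
$$|\phi(\zeta)-\phi(\zeta-d)-(1-\lambda)d|\le\tfrac{143}{144}\lambda\ell.\tag{7}$$
The expression inside the modulus is $\int_{\zeta-d}^\zeta(\lambda-\phi^2)$, and the integrand is nonnegative on $[\zeta-\ell,\zeta+\ell]$. So the left side is at most $\lambda\ell-\int_I\phi^2$, for an interval $I$ of length $\ell$ with endpoint $\zeta$.

Let $M=\max_{t\in I}|t|$, so that $M\ge\max(|\zeta|,\ell/2)$. On a quarter of $I$ we have $|t|\ge M/2\ge(|\zeta|+\ell)/6$. There, concavity of $\phi$ on $[0,\infty)$ gives $\phi^2(t)\ge\lambda/36$. This proves (7).

**Step 3: the affine recurrence.** Drop the time index. Let $\hat f,\hat\zeta$ be the gate and candidate pre-activation at $\hat h$. Put $\Delta=\hat h-h$ and $d=R_{\tilde h}(\hat f\circ\Delta)$. Then
$$\|d\|\le\varrho\delta,\qquad\|\hat\zeta-d-\zeta\|=\|R_{\tilde h}((\hat f-f)\circ h)\|\le rp\delta/4,\qquad|\hat f_i-f_i|\le\hat f_i\chi p\delta .$$
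We use the identity
$$F_i(\hat h,v)-F_i(h,v)=(1-\hat f_i)\Delta_i+\hat f_i\big(\phi(\hat\zeta_i)-\phi(\zeta_i)\big)+(\hat f_i-f_i)(\tilde h_i-h_i).$$
Since $|\tilde h_i-h_i|\le1+\phi(c)$, it gives
$$\Big|F_i(\hat h,v)-F_i(h,v)-(1-\hat f_i)\Delta_i-\hat f_i\big(\phi(\hat\zeta_i)-\phi(\hat\zeta_i-d_i)\big)\Big|\le\hat f_i\nu\delta.\tag{8}$$

Set $\lambda_i=\phi^2(|\hat\zeta_i|+\varrho\delta)$ and $\mu_i=1-\varrho+\lambda_i\varrho$, and define
$$A=\operatorname{diag}(1-\hat f)+\operatorname{diag}\big(\hat f\circ(1-\lambda)\big)R_{\tilde h}\operatorname{diag}(\hat f).$$
Row $i$ of $A$ has absolute sum at most $1-\hat f_i\mu_i$. By (7), (8) and Step 1, the residual $t=F(\hat h,v)-F(h,v)-A\Delta$ satisfies $|t_i|\le\vartheta\hat f_i\mu_i\delta$.

Equation (5) gives $z_{k+1}-h_{k+1}=A_k(z_k-h_k)+t_k$. If $\|z_k-h_k\|\le\vartheta\delta$, each component at the next step has modulus at most
$$(1-\hat f_i\mu_i)\vartheta\delta+\vartheta\hat f_i\mu_i\delta=\vartheta\delta.$$
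Induction proves the first assertion.

Finally, (8) and $\varrho+\nu\le1$ show that $F$ is nonexpansive in $h$. Since $r<2$, (2) gives $\|\partial F/\partial v\|\le\|W_f\|+\|W_{\tilde h}\|$. This proves the second assertion. ∎

### Proof of Theorem 2

The letter $C$ denotes numbers between $1$ and $(2/\gamma)^{O(1)}$, which may change from line to line and depend only on $\gamma$. Put $\beta=\gamma/8$ and $\tau=\phi(\beta)$. Call a layer *admissible* if its signature is at most $(a+\gamma,p+\gamma,c+\gamma,r+\gamma)$. By hypothesis, all admissible layers are δISS.

**Step 1: $p,r\le C$.** The one-unit layer with $R_{\tilde h}=r$ and all other parameters zero is admissible. Its multiplier at the origin is $1/2+r/4$, so $r\le2$.

Now take one unit with zero input weights and
$$R_f=p/2,\qquad b_f=-p\tau/2,\qquad R_{\tilde h}=\beta,\qquad b_{\tilde h}=\beta-\beta\tau/2.$$
This layer is also admissible. It has the equilibrium $\tau$, with multiplier $\frac12+\frac12(1-\tau^2)\beta(\frac12+\frac{\tau p}8)$. This is at most $1$, so $p\le C$.

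**Step 2: a decay estimate.** Let $\underline f=\sigma(-a)$ and $\alpha=1-\underline f/2$. Consider a unit whose gate is at least $\underline f$, with $\dot h_0=0$. Suppose that $|\dot\xi_k|,|\dot\zeta_k|\le H\alpha^{(k-k_1)_+}$. By (2),
$$|\dot h_{k+1}|\le(1-f_k)|\dot h_k|+3f_kH\alpha^{(k-k_1)_+}.$$
Induction gives
$$|\dot h_k|\le6H\alpha^{(k-k_1)_+},\qquad|\dot g_k|\le7H\alpha^{(k-k_1)_+}.\tag{9}$$
Taking $k_1=\infty$ and using Step 1 proves assertion 1.

A *chain* consists of $J$ successive sweeps, called its levels, applied to any pair in the cube and any input in the cube. Perturb the pre-activations of level 1 additively, by at most $1$ at every time. Let $\Gamma_J$ be the supremum of the first-order response of a state component of level $J$, over all chains, times and such perturbations. We will show that
$$\Gamma_J\le CJ(1+1/C)^{-J}.\tag{10}$$

Fix a chain, a component of level $J$ and an observation time $k_\star$. Let $\ell=\lfloor1/\underline f\rfloor$, so that $\alpha^\ell\le e^{-1/4}$ and $(1-\underline f)^\ell\ge1/4$. Cut $[0,k_\star)$ into windows of length $\ell$, counting backwards.

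By (9), perturbations before time $k_1$ contribute at most $C^J\alpha^{k_\star-k_1}$. Hence everything before the last $CJ$ windows contributes at most $2^{-J}$. It therefore suffices to prove that a perturbation supported on one window has a response of modulus
$$\Gamma\le C(1+1/C)^{-J}.\tag{11}$$
Fix such a perturbation, and let $k_0$ be the start of its window.

**Step 3: an admissible amplifying module.** We build a new MGU layer by prescribing its recurrent weights and a reference sequence for each pre-activation. Every pre-activation gets a private input channel, which supplies the difference between the reference and the recurrent term. The input can be normalized to $[-1,1]$ by scaling its weight. The contribution of a row to the first or third signature entry is then its recurrent row sum plus the largest required input term.

A *module* has three parts.

*The amplifier.* This is a copy of the chain. It has the MGU form, since level $j$ reads $h$ and $g$ of level $j-1$ through $R_f$ and $R_{\tilde h}$. Multiply these couplings by $1+\beta'$, where $\beta'=\beta/\max(1,p,r)$, and keep the original reference on $[0,k_\star]$.

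Each recurrent row sum grows by at most $\beta$, and so does each required input term. The pre-activations of level 1 are supplied entirely by inputs. Since the variational equation along the reference is linear in each coupling, the response becomes $(1+\beta')^{J-1}\Gamma$.

Before time $0$, the reference is zero. After $k_\star$, continue it as the original chain with input terms, biases and starting pair set to zero. It then tends to zero, level by level. Once it is small enough, one step with candidates $-h(1-f)/f$ returns it exactly to zero, using input terms of modulus at most $\beta$.

*The memory.* This is one unit, whose gate reads the observed component with weight $\beta$. At all times except $k_\star$, its reference gate is $\underline f$ and its candidate equals its state. At $k_\star$, its gate is $1/2$. Its state then moves from $0$ to $\tau/2$, or from $\tau/2$ to $0$ on alternate uses, so that $\tilde h-h=\pm\tau$.

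By (2), its perturbation receives a single *kick* at time $k_\star+1$, equal to $\pm\tau\beta/4$ times the observed perturbation. Between such sampling steps it is multiplied by $1-\underline f$ per step. Its gate row contributes at most $a+2\beta$ to the signature, and its candidate row at most $\beta$.

*The shaper.* This part converts a kick in the *preceding* module's memory into the chosen window perturbation. For each pre-activation of level 1, it has two relay units and a filter unit.

Each relay has state and candidate equal to $\tau$. Its gate reads the preceding memory with weight $\beta$, and has a reference pre-activation $\xi_k\in[0,\beta]$ that we may choose freely. By (2), the relay has $\dot h=0$ and $\dot g_k=\tau\beta\,\sigma'(\xi_k)\,\dot h_k^{\rm mem}$.

The filter has zero reference pre-activations. Its candidate reads the $g$ signals of the two relays with weights $\pm\beta$. If the relays have references $\xi_k$ and $\xi'_k$, the filter satisfies
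$$\dot h_{k+1}=\tfrac12\dot h_k+\tfrac12\tau\beta^2\big(\sigma'(\xi_k)-\sigma'(\xi_k')\big)\dot h_k^{\rm mem},\qquad\dot g_k=\tfrac12\dot h_k .$$
It feeds its assigned pre-activation with weight $\beta$, through $h$ for a gate and through $g$ for a candidate. Every shaper row contributes at most $4\beta$ to the signature.

Suppose that the preceding memory receives a unit kick at time $k_0-1$. Then $\dot h^{\rm mem}_k\ge1/4$ from that time to the end of the window. The difference $\sigma'(\xi_k)-\sigma'(\xi'_k)$ can take any value of modulus at most $\frac14-\sigma'(\beta)\ge1/C$.

To make the filter follow a sequence $t_k$, its driving term must be $t_{k+1}-t_k/2$. We can therefore choose the relay references so that level 1 receives exactly $1/C$ times the chosen perturbation. At all remaining times, set $\xi_k=\xi'_k=0$.

A unit kick in the preceding memory thus produces a kick of modulus
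$$\Theta\ge(1+\beta')^{J-1}\Gamma/C$$
in the module's own memory, $D=k_\star-k_0+2$ steps later.

**Step 4: closing the loop.** Arrange $M$ modules in a ring, each delayed by $D$ steps relative to its predecessor. Each module repeats its schedule every $MD$ steps, where $M$ is large enough that repetitions do not overlap. The row estimates above show that the ring is an admissible layer. Its reference is a $2MD$-periodic trajectory in the open cube, driven by a periodic input.

Start the variational equation with one unit kick, and let $d_0=1,d_1,d_2,\dots$ be the successive kicks around the ring. Put $d_t=0$ for $t<0$. By superposition,
$$d_{t+1}=\pm\Theta d_t+\sum_{j\ge1}\Theta_{t,j}\,d_{t-jM},$$
where the sum accounts for earlier kicks in the same memory. Between consecutive memories there are $J+2$ feedforward levels, all with gates at least $\underline f$. Estimate (9) therefore gives $|\Theta_{t,j}|\le C^{J+2}\alpha^{jMD}$. Choose $M$ so that $\sum_j|\Theta_{t,j}|\le1$ for all $t$.

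If $\Theta\ge3$, induction gives $|d_{t+1}|\ge2|d_t|$. The derivative of the period map then has an eigenvalue of modulus greater than one. By Lyapunov's first method, the periodic trajectory is unstable, which contradicts δISS. Hence $\Theta<3$. This proves (11), and so (10).

**Step 5: assertions 2 and 3.** Start a chain from $(th,tg)$, with $t\in[0,1]$. At $t=1$, every level equals the true trajectory. Differentiating in $t$ perturbs the pre-activations of level 1 by at most $\max(p,r)$. The error at $t=0$ is therefore at most $C\Gamma_J$, which gives assertion 2.

An input perturbation enters every level of a chain, and the levels from any given one onwards form a chain. So the state of level $J$ is Lipschitz in $v$, with constant at most
$$(\|W_f\|+\|W_{\tilde h}\|)\sum_{j\ge1}\Gamma_j\le C(\|W_f\|+\|W_{\tilde h}\|).$$
Letting $J\to\infty$ gives assertion 3. ∎

### Proof of Theorem 3

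Let $\gamma=2^{-\kappa m}$, and use $C$ as in the preceding proof. We use the forward communication model of [6]. Player $j$ knows $\pi_j$, and hence block $j$ of the input. In each round, every player sends a message that depends on its own map and on the messages of *earlier players in earlier rounds*. Local computation is unrestricted.

**Step 1: one affine recurrence takes one round.** Consider an affine recurrence in dimension $n$, with zero initial state, matrices of norm at most $1$ and solution bounded by $2$. Suppose that each player knows the coefficients on its own block.

Each block acts by an affine map whose matrix has norm at most $1$ and whose offset has norm at most $4$. The player sends this map, rounded entrywise to accuracy $2^{-b'}$, using $O(n^2b')$ bits.

Every player composes the maps of its predecessors. Each map changes the accumulated error $t$ to at most $(1+n2^{-b'})t+(2n+1)2^{-b'}$. If $Kn\le2^{b'}$, the player thus learns its incoming state to accuracy $O(Kn2^{-b'})$. It then computes the solution on its block to the same accuracy.

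**Step 2: simulating the network.** Let $b\ge\log_2(KB)$. We compute the response of one layer, to a locally known input in the cube, to accuracy $2^{-b}$. After each round the players clip their approximations to the cube, which does not increase the errors.

- If the layer satisfies (3), apply Theorem 1 repeatedly, starting from $\hat h=0$ and $\delta=1$. With $b'=O(b)$, each round multiplies $\delta$ by $(1+\vartheta)/2$ until $\delta\le2^{-b}$.
- If the layer is $\gamma$-certifiable, perform $J\le Cb$ sweeps. By Theorem 2, rounding errors are amplified by at most $JC^J$ in total, so $b'\le Cb$ suffices.

In both cases, a layer of width $n$ takes at most $Cb$ rounds, with at most $Cn^2b$ bits per message.

Process the layers in order. By Theorems 1 and 2, each layer amplifies errors in its input by at most $CTB2^{B+1}=2^{O(B)}$. The output map has norm at most $B2^B$, and there are at most $B$ layers. So with $b=O(B^2)$, every player obtains the network's output on its block to accuracy $2^{-m}$.

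The squares of the widths sum to at most $B$. The number $\mathsf R$ of rounds and the total number $\mathsf S$ of bits sent by each player therefore satisfy $\mathsf R\le CB^3$ and $\mathsf S\le CB^5$. Choose $\kappa$ small enough that these final constants are at most $B^{1/2}$ for large $m$. Then
$$\mathsf R\le B^{7/2},\qquad\mathsf S\le B^{11/2},\qquad K=\lceil B^4\rceil,\qquad N=B^{16}.\tag{12}$$

**Step 3: late pointers remain nearly uniform.** This is a round-elimination argument of the standard kind [8, 9].

Let $\mathcal F_j$ be generated by $\pi_1,\dots,\pi_{j-1}$ and the messages of player $j$ in rounds at most $j-1$. Let $\epsilon_j$ be the expected total variation distance between the conditional law of $w^j$ given $\mathcal F_j$ and the uniform law. Then $\epsilon_1=0$.

Condition on $\mathcal F_j$. This fixes all messages of players $1,\dots,j$ in rounds at most $j-1$. The messages $\mathsf M$ of player $j+1$ in rounds at most $j$ are then a function of $\pi_{j+1}$ alone. That map is still uniform and independent of $\pi_j$.

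Let $d(w)\in[0,1]$ be the expected total variation distance from uniform of $\pi_{j+1}(w)$ given $\mathsf M$. The values of $\pi_{j+1}$ are independent, so their mutual informations with $\mathsf M$ sum to at most $\mathsf S$ bits. Pinsker's inequality and concavity of the square root give
$$\frac1N\sum_wd(w)\le\sqrt{\mathsf S/N}.$$
Since $w^{j+1}=\pi_{j+1}(w^j)$, we obtain
$$\epsilon_{j+1}=\mathbb E\,d(w^j)\le\epsilon_j+\sqrt{\mathsf S/N}.$$
By (12), $\epsilon_j=O(B^{-5/4})$ for all $j\le K$.

**Step 4: the prediction error.** Let $j>\mathsf R$. Any estimate $Y$ made by player $j+1$ is determined by $\mathcal F_j$ and $\pi_{j+1}$. Since $\pi_{j+1}$ is independent of the earlier maps,
$$\mathbb E(w_1^j-Y)^2\ge1-\mathbb E\big(\mathbb E[w_1^j\mid\mathcal F_j]^2\big)\ge1-2\epsilon_j .$$
Take $Y$ to be the player's approximation of the network's output. Step 2, Proposition 2 and the triangle inequality in $L^2$ give
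$$\mathbb E(y_k-\hat y_k)^2\ge1-O(B^{-5/4})$$
throughout stages 1 and 2 of block $j+1$. The remaining times form a fraction $O(\mathsf R/K+1/N)=O(B^{-1/2})$ of the horizon. Since $B^{-1/2}=2^{-m/32}$, the theorem follows. ∎

### Proof of Theorem 4

The map $G$ preserves the ball $\|x\|\le2^{4m}$, because $2E\omega/\eta=2^{4m}$. Define $x^{[0]}\equiv0$ and
$$x_0^{[d]}=0,\qquad x^{[d]}_{k+1}=G(x_k^{[d-1]},u_k).$$
By Proposition 1, $\sup_k\|x^{[d]}_k-x_k\|\le2^{4m}(1-\eta)^d$. This is at most $2^{-m-1}$ for $d=D:=\lceil6m/\eta\rceil$.

We implement each of the $D$ stages by two layers. Take all gates equal to $1-\epsilon$, with $W_f=0$, $R_f=0$ and $\|R_{\tilde h}\|\le\epsilon<1/2$. Condition (3) holds, because $(1-\epsilon)+(1-\epsilon)^2\epsilon<1$. For a signal $|v_k|\le1$, such layers perform three operations, uniformly in time.

- **Activation.** Any unit has $h_{k+1}=\phi(\zeta_k)+O(\epsilon)$.
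- **Transmission.** If $\zeta_k=\epsilon v_k$, then $|h_k|\le\epsilon$ and $h_{k+1}/\epsilon=v_k+O(\epsilon)$.
- **Delay.** Let a second unit read the $g$ signal of a transmitting unit with weight $\epsilon$. Its state $h'$ satisfies $|h'_k|\le\epsilon^2$ and $h'_{k+1}/\epsilon^2=v_{k-1}+O(\epsilon)$, where $v_{-1}=0$.

Rescalings and affine combinations are absorbed into the next layer's input weights and biases, or into the output map.

The first layer of stage $d$ delays $x_{k+1}^{[d-1]}$ and transmits $u_k$. The second transmits $x_k^{[d-1]}$ and $u_k$, and computes the $2E$ candidates in (4). Then $x_{k+1}^{[d]}$ is, up to the errors above, an affine function of its state.

Each stage introduces an error of at most $2^{O(m)}\epsilon$. The map $G$ is nonexpansive in $x$ and $8E$-Lipschitz in $u$, so the total error is at most $D^22^{O(m)}\epsilon$. A choice $\epsilon=2^{-O(m)}$ makes this at most $2^{-m-1}$. The network has $2D=2^{O(m)}$ layers of width $O(m)$, and its parameters have modulus $2^{O(m)}$. ∎
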